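\documentclass[english]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Support Vector Clustering Using Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Support vector clustering can be trained on large datasets by stochastic
gradient descent, with a support vector removed whenever the model outgrows
a budget. Pham, Le and Dang bounded the expected optimization error of this
method by a term of order $\log T/T$ plus a term governed by the removal
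rate. Their analysis, like the earlier one of Wang, Crammer and Vucetic,
follows the distance from the iterates to the optimum. In this paper, we give
a short proof in which that distance does not appear. We eliminate the
optimum at the outset by completing a square. What remains is one identity
between vectors that are averages of updates, and so lie in a common ball.
We obtain a bound for every radius $R>0$ of the data in the feature space.
For $R\geq1$, a normalization that the original analysis uses implicitly, it
implies the theorem of Pham, Le and Dang with its exact constants. A
two-point example shows that those constants can fail for small $R$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Support vector clustering \cite{benhur} first learns a region that encloses
the data and then reads the clusters off its connected components. For the
first phase, Pham, Le and Dang \cite{pham} train a one-class support vector
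machine by stochastic gradient descent (SGD) while storing at most $B$
support vectors. Their main theorem \cite[Theorem 7]{pham} bounds the loss of
accuracy when this budget is maintained by removal.

The usual analysis of such methods treats budget maintenance as an error in
the gradient \cite{sutskever,wang}. The closest earlier result is that of
Wang, Crammer and Vucetic \cite[Theorem 1]{wang}, who carry this error through
the logarithmic regret analysis for strongly convex functions \cite{hazan}.
On this route the error is multiplied by the distance $\norm{\bw_t-\bw^*}$
from the iterate to the optimum, which must then be estimated separately. In
\cite{wang}, this is done by bounding the norms of both vectors, under the
assumption that the gradient errors have norm at most $1$. In \cite{pham}, it
takes six lemmas, which end in an induction on $\E[\norm{\bw_t-\bw^*}^2]$.

We avoid this estimate by using two ideas from the setting without a budget.
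The first is that, with learning rate $1/t$, all past updates carry equal
weight. This underlies kernelized Pegasos \cite{pegasos} and its perceptron
form \cite{pana}, and it also appears in the proof of \cite[Lemma 4]{pham}.
The second is to compare the algorithm with a dual lower bound instead of the
optimum, as in the primal-dual framework of Kakade and Shalev-Shwartz
\cite{kakade}; see also \cite{bach,pana}. Our observation is that removal fits
into this argument with almost no extra work. It deletes terms from an
average, so the iterates stay in a ball on which the squared norm is
Lipschitz.

The paper contributes the following:
\begin{itemize}
\item We give a self-contained proof of the main theorem of \cite{pham}. It
needs no bound on $\bw^*$ or on $\bw_t-\bw^*$, no strong convexity inequality
and no moment recursion. It is deterministic until the last step.
\item We avoid an unjustified step of the original proof. There, the indicator
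$Z_t$ of a removal is replaced by its unconditional mean after conditioning on
a history that determines $Z_t$.
\item We clarify the role of the radius $R$. Our bound holds for all $R>0$ and
is at least as strong as that of \cite{pham} for $R\geq1$. We show that the
statement in \cite{pham} is false if $R$ is left unrestricted.
\end{itemize}

Section 2 recalls the optimization problem. Section 3 describes the algorithm
and states the results, and Section 4 concludes. The proofs are in the
appendix.

\section{Large margin one-class support vector machine}

Let $x_1,\ldots,x_N$ be the data, and let $\phi$ be a feature map into a real
Hilbert space with kernel $K(x,x')=\inner{\phi(x)}{\phi(x')}$. We assume that
$\norm{\phi(x)}\leq R$ for all $x$. Given $C>0$, the primal objective is
\[
\J(\bw)\triangleq\frac12\norm{\bw}^2
+\frac CN\sum_{i=1}^N\max\left\{0,1-\inner{\bw}{\phi(x_i)}\right\}.
\]
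We denote its minimizer by $\bw^*$ and put $L\triangleq CR$. Logarithms are
natural.

\section{Budgeted stochastic gradient descent with removal}

We recall the algorithm analyzed in \cite{pham}. The model is stored as
$\sum_i\alpha_i\phi(x_i)$, where $i$ runs over a support set. Initially this
set is empty and $\bw_1=\mathbf 0$. Each round $t=1,\ldots,T$ has two steps.

\subsection{Stochastic gradient step}

An index $n_t$ is drawn uniformly from $\{1,\ldots,N\}$, independently of the
past. It defines the instantaneous objective
\[
\J_t(\bw)\triangleq\frac12\norm{\bw}^2
+C\max\left\{0,1-\inner{\bw}{\phi(x_{n_t})}\right\}.
\]
Let $\chi_t=1$ if $\inner{\bw_t}{\phi(x_{n_t})}<1$ and $\chi_t=0$ otherwise,
and put $a_t\triangleq C\chi_t\phi(x_{n_t})$. The gradient step with learning
rate $1/t$ produces
\begin{equation}
\bv_t=\bw_t+\frac{a_t-\bw_t}{t}.\label{eq:step}
\end{equation}
In terms of coefficients, every $\alpha_i$ is multiplied by $(t-1)/t$. If
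$\chi_t=1$, then $C/t$ is added to $\alpha_{n_t}$, and $n_t$ joins the support
set if it is not already there. We call this an \emph{update} of $x_{n_t}$.

\subsection{Budget maintenance}

Let $B\geq1$ be the budget. After the gradient step, let $p_t$ be an index in
the support set that minimizes $|\alpha_i|K(x_i,x_i)$, and put
$\rho_{p_t}\triangleq t\alpha_{p_t}$. If the support set has more than $B$
elements, then $p_t$ is removed and $Z_t=1$. Otherwise $Z_t=0$. Thus
\begin{equation}
\bw_{t+1}=\bv_t-\frac{h_t}{t},\qquad
h_t\triangleq Z_t\rho_{p_t}\phi(x_{p_t}).\label{eq:remove}
\end{equation}
The index $p_t$ exists in every round, because the first round makes an update
and a removal leaves $B$ indices.

As in \cite{pham}, $m>0$ is a number such that every removed point has
received at most $m$ updates. We only need to count the updates since the
point last joined the support set.

\subsection{Convergence analysis}

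Lemma \ref{lem:ball} records what follows from the equal weighting of the
updates. Lemma \ref{lem:path} is a regret bound of the same form as
\cite[Theorem 1]{wang}. Theorem \ref{thm:main} follows by taking its
expectation.

\begin{lem}\label{lem:ball}
For all $t$, the vectors $a_t$, $\bv_t$ and $\bw_t$ have norm at most $L$.
Moreover, $\rho_{p_t}\geq C$ and $\norm{h_t}\leq mLZ_t$.
\end{lem}

\begin{lem}\label{lem:path}
For every sequence $n_1,\ldots,n_T$ and every vector $\bu$,
\[
\sum_{t=1}^T\bigl(\J_t(\bw_t)-\J_t(\bu)\bigr)
\leq2L^2(\log T+1)+2L\sum_{t=1}^T\norm{h_t}.
\]
\end{lem}

\begin{thm}\label{thm:main}
Let $\overline{\bw}_T=\frac1T\sum_{t=1}^T\bw_t$ and
$\Delta_T=\frac1T\sum_{t=1}^T\E[\J(\bw_t)]-\J(\bw^*)$. For every $R>0$ and
$T\geq1$,
\begin{equation}
\E[\J(\overline{\bw}_T)]-\J(\bw^*)\leq\Delta_T
\leq\frac{2C^2R^2}{T}\Bigl(\log T+1+m\sum_{t=1}^T\Prob(Z_t=1)\Bigr).
\label{eq:new}
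\end{equation}
In particular, if $R\geq1$, then
\begin{equation}
\Delta_T\leq\frac{(G+H)^2(\log T+1)}{2T}
+\frac{WR}{T}\sum_{t=1}^T\Prob(Z_t=1)\,\E\left[\rho_{p_t}^2\right]^{1/2},
\label{eq:old}
\end{equation}
where $G=CR+CR^2$, $H=mCR^2$ and $W=H+\sqrt{H^2+(G+H)^2}$.
\end{thm}

The first inequality of Eq.~(\ref{eq:new}) together with Eq.~(\ref{eq:old}) is
the statement of \cite[Theorem 7]{pham}. The condition $R\geq1$ is not written
there, but the analysis depends on it: \cite[Lemma 1]{pham} asserts that
$\sum_i|\alpha_i|\leq CR$, and this sum equals $C$ after the first round.
Since $R$ is only an upper bound, it can always be replaced by $\max\{R,1\}$,
so the condition excludes no dataset or kernel. The next statement, which is
not needed for the proof, shows that the condition cannot simply be dropped.

\begin{prop}\label{prop:small}
There is a two-point dataset with $R=1/100$ on which Eq.~(\ref{eq:old}) fails.
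\end{prop}

For the Gaussian kernel, which \cite{pham} uses for clustering, no assumption
on the number of updates is needed. In a round with a removal, the point that
has just joined has coefficient $C/t$. Since $K(x,x)=1$, the coefficient of the
removed point is no larger, so it has received exactly one update. Hence
Eq.~(\ref{eq:new}) holds with $R=m=1$, and the term due to the budget is $2C^2$
times the expected fraction of rounds with a removal.

\section{Conclusion}

We have proved the convergence theorem for budgeted support vector clustering
by completing one square and expanding another. Removal enters only through
the Lipschitz constant of the squared norm on a ball. The resulting bound is
valid at every scale of the data and recovers the constants of \cite{pham} for
$R\geq1$. Like the theorem in \cite{pham}, it concerns the removal strategy,
and we make no claim about projection or merging.

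\appendix

\section{Proofs for the convergence analysis}

\noindent\textbf{Proof of Lemma \ref{lem:ball}}

An update made in round $s$ adds $C/s$ to a coefficient. In round $t\geq s$,
unless the point has been removed, this contribution has become
\[
\frac Cs\cdot\frac{s}{s+1}\cdots\frac{t-1}{t}=\frac Ct.
\]
So each of $t\bv_t$ and $t\bw_{t+1}$ is the sum of some of the vectors
$a_1,\ldots,a_t$. These have norm at most $CR=L$, which proves the first claim.
Likewise, $\rho_{p_t}/C$ is the number of updates of $x_{p_t}$ since it last
joined the support set. This number is at least $1$, and it is at most $m$ when
$Z_t=1$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:path}}

Since $\max\{0,z\}\geq\chi_tz$ for every real $z$, we have
\[
\J_t(\bu)\geq C\chi_t+\tfrac12\norm{\bu}^2-\inner{a_t}{\bu},
\]
with equality at $\bu=\bw_t$. Put $\bar a=\frac1T\sum_{t=1}^Ta_t$. Summing over
$t$ and using $\norm{\bu}^2-2\inner{\bar a}{\bu}\geq-\norm{\bar a}^2$, we
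eliminate $\bu$:
\begin{equation}
2\sum_{t=1}^T\bigl(\J_t(\bw_t)-\J_t(\bu)\bigr)
\leq\sum_{t=1}^T\bigl(\norm{\bw_t}^2-2\inner{a_t}{\bw_t}\bigr)
+T\norm{\bar a}^2.\label{eq:dual}
\end{equation}
Taking squared norms in Eq.~(\ref{eq:step}) and multiplying by $t$ gives
\[
\norm{\bw_t}^2-2\inner{a_t}{\bw_t}
=\frac{\norm{a_t-\bw_t}^2}{t}+(t-1)\norm{\bw_t}^2-t\norm{\bv_t}^2.
\]
After a shift of the index in $\sum_t(t-1)\norm{\bw_t}^2$, the right side of
Eq.~(\ref{eq:dual}) therefore equals
\[
\sum_{t=1}^T\frac{\norm{a_t-\bw_t}^2}{t}
+\sum_{t=1}^Tt\bigl(\norm{\bw_{t+1}}^2-\norm{\bv_t}^2\bigr)
+T\bigl(\norm{\bar a}^2-\norm{\bw_{T+1}}^2\bigr).
\]
By Lemma \ref{lem:ball}, all of $a_t$, $\bar a$, $\bv_t$, $\bw_t$ lie in the
ball of radius $L$, so the first term is at most $4L^2(\log T+1)$. On this
ball, $\norm{y}^2-\norm{z}^2\leq2L\norm{y-z}$. By Eqs.~(\ref{eq:step}) and
(\ref{eq:remove}), we have $t\bw_{t+1}=(t-1)\bw_t+a_t-h_t$, and
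\[
t(\bv_t-\bw_{t+1})=h_t,\qquad T(\bar a-\bw_{T+1})=\sum_{t=1}^Th_t.
\]
Hence each of the other two terms is at most $2L\sum_{t=1}^T\norm{h_t}$.
Dividing by $2$ proves the lemma.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

The first inequality of Eq.~(\ref{eq:new}) is the convexity of $\J$. Since
$n_t$ is uniform and independent of $\bw_t$, we have
$\E[\J_t(\bw_t)]=\E[\J(\bw_t)]$ and $\E[\J_t(\bw^*)]=\J(\bw^*)$. The second
inequality follows by taking expectations in Lemma \ref{lem:path} with
$\bu=\bw^*$ and using $\norm{h_t}\leq mLZ_t$.

Now let $R\geq1$. Then $G\geq2CR$. Also $W\geq2H$ and $\rho_{p_t}\geq C$, so
\[
2C^2R^2\leq\frac{(G+H)^2}{2},\qquad
2mC^2R^2=2HC\leq WR\,\E\left[\rho_{p_t}^2\right]^{1/2}.
\]
Substituting these into Eq.~(\ref{eq:new}) gives Eq.~(\ref{eq:old}).\qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:small}}

Let both the input space and the dataset be $\{-R,R\}\subset\mathbb R$, with
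$\phi(x)=x$. Take $R=10^{-2}$, $C=10^5$ and $B=T=m=2$. No removal occurs. We
have
\[
\J(w)=\frac{w^2}{2}+\frac C2\bigl(\max\{0,1-Rw\}+\max\{0,1+Rw\}\bigr)
\geq C=\J(0),
\]
so $\bw^*=\bw_1=0$. Whichever point is drawn first, $\bw_2=\pm CR=\pm10^3$ and
$\J(\bw_2)=5\cdot10^5+11C/2=1{,}050{,}000$. Thus $\Delta_2=475{,}000$. On the
other hand, $G=1010$ and $H=20$, so the right side of Eq.~(\ref{eq:old}) is
$1030^2(\log2+1)/4<451{,}000$.\qed

\end{document}
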